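# Universal consistency of Bayesian location mixtures is decided by the kernel

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Dirichlet process location mixture with unknown bandwidth can be adapted to heavy-tailed data through its base measure or through its kernel. We show that the two remedies are not interchangeable. The posterior is consistent in total variation at every density on the line if and only if the kernel satisfies $\sup_x k(x)/k(2x)<\infty$, whatever the tails of the base measure. If this condition fails, two observations can drive the bandwidth to infinity, and even weak consistency fails at a generic smooth density. A mixture of Student's $t$ distributions is consistent at every density exactly when the prior on its degrees of freedom is bounded away from zero. A mixture of normals with a normal base measure is consistent at a bounded density exactly when $t^2P_0(|x|>t)\to0$.

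**MSC subject classifications:** Primary 62G07, 62G20; secondary 62G35.

**Keywords and phrases:** Dirichlet process, heavy tails, mixture of Student's $t$ distributions, posterior inconsistency, total variation, universal consistency.

## 1. Introduction

This paper asks when a Bayesian location mixture can be trusted with no assumption on the density that generated the data. The kernel density estimator with a suitable deterministic bandwidth is consistent in total variation at every density, see Devroye [7]. Its Bayesian counterpart learns the bandwidth from the likelihood, and the available theorems all restrict the true density.

Let $X_1,X_2,\ldots$ be i.i.d. with density $p_0$ on $\mathbb R$, and write $X=(X_1,\ldots,X_n)$. For a kernel $k$ and $k_\sigma(x)=k(x/\sigma)/\sigma$, the prior $\Pi$ is the law of

$$p_{F,\sigma}(x)=\int k_\sigma(x-z)\,dF(z),\qquad F\sim \mathrm{DP}(a,G),\quad \sigma\sim\pi, \tag{1.1}$$

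where $F$ and $\sigma$ are independent and $\mathrm{DP}(a,G)$ is the Dirichlet process with precision $a>0$ and base measure $G$. The posterior is *strongly consistent* at $p_0$ if $\Pi(d_V(p,p_0)>\eta\mid X)\to0$ in probability for every $\eta>0$, where $d_V$ is the total variation distance. It is *weakly consistent* if the same holds for the Lévy–Prokhorov distance $d_P$.

The usual starting point is the Kullback–Leibler (KL) support condition of Schwartz [17],

$$\Pi\big(p:\mathrm{KL}(p_0,p)<\delta\big)>0\quad\text{for every }\delta>0. \tag{1.2}$$

Conditions under which (1.2) gives strong consistency are found in [4, 9, 13]. Recently, Bariletto and Walker [3] showed that (1.2) and a logarithmic moment suffice for normal mixtures with an inverse gamma prior on $\sigma^2$. Verifying (1.2) needs further assumptions. For the normal kernel the standard ones include a moment of order greater than two [10, Example 7.4], which Tokdar [18] relaxed for location-scale mixtures. For the $t$ kernel, Wu and Ghosal [19] require a bounded, continuous and positive $p_0$ with finite entropy, a logarithmic moment and a local regularity property.

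Chae and Walker [6] discuss two ways of adapting (1.1) to heavy tails: a heavy-tailed $G$, and a Student's $t$ kernel. They prove strong consistency for a $t$ kernel with more than four degrees of freedom and a Cauchy $G$. Their $p_0$ is twice differentiable, satisfies two integrability conditions, and has tail probabilities $O(t^{-\beta})$ for some $\beta>4/3$. They also wonder whether the difficulties of normal mixtures with heavy tails are intrinsic. This suggests our question: *for which pairs $(k,G)$ is the posterior consistent at every density?*

The answer, given in Theorem 2.2, does not involve $G$. Consistency at every density holds if and only if $k(x)/k(2x)$ is bounded. Thus the $t$ mixture of [6] needs none of the assumptions just listed, whereas no base measure repairs the normal, Laplace or logistic kernel. We also settle the question when the degrees of freedom are unknown, and find the exact tail condition for the standard normal mixture. As far as we know, these characterizations are new.

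The closest results concern likelihood cross-validation for kernel estimators, whose sensitivity to tails was found by Schuster and Gregory [16] and analysed in [5, 11]. Polynomial tails also play a familiar role in robust parametric Bayesian inference [1]. The difficulty particular to (1.1) is that an outlying observation may open a new cluster, at a price set by $G$.

Our proofs do not use (1.2). They borrow the control of oscillation through the bandwidth from [3, 6], the comparison with a convex combination from Pfanzagl [15], and a Dirichlet–multinomial bound of the kind used in universal coding [12]. Category arguments for inconsistency go back to Freedman [8], and the zero–one law is used as in [2].

### Notation

Capital letters denote the measures corresponding to densities, $Pf=\int f\,dP$, and $\mathbb P_n$ is the empirical measure. We take $d_V(p,q)=\int|p-q|$. The standard normal density is $\phi$, and $a^{[n]}=a(a+1)\cdots(a+n-1)$. Expectation over $F\sim\mathrm{DP}(a,G)$ is $E_F$.

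Let $\mathscr L$ be the space of all densities with the metric $d_V$. Let $\mathscr S$ be the space of infinitely differentiable densities that vanish at infinity together with all their derivatives, with the metric
$$d_V(p,q)+\sum_{j\ge0}2^{-j}\big(1\wedge\|p^{(j)}-q^{(j)}\|_\infty\big).$$
Both spaces are complete. A set is *residual* if it contains a countable intersection of dense open sets. By Baire's theorem such a set is dense.

## 2. Main results

A *kernel* is a continuous, strictly positive, even density that is nonincreasing on $[0,\infty)$. Throughout the paper we assume that

$$\begin{aligned}&\text{(i) } G \text{ has a continuous and positive density;}\\ &\text{(ii) } \pi \text{ has full support on }(0,\infty)\text{, and }\textstyle\int \exp(\sigma^{-r})\,d\pi(\sigma)<\infty\text{ for some }r>1.\end{aligned} \tag{2.1}$$

Every inverse gamma prior on $\sigma^2$ satisfies (ii). For $x\in\mathbb R^n$ put

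$$m_\sigma(x)=E_F\prod_{i=1}^n p_{F,\sigma}(x_i),\qquad m(x)=\int m_\sigma(x)\,d\pi(\sigma),$$

with $m_\sigma=1$ for an empty sample. Then $0<m(x)<\infty$, so the posterior is defined for every data set.

Given $M>0$, let $X^{\rm in}$ consist of the observations in $[-M,M]$ and $X^{\rm out}$ of the others. The preference of the outer observations for bandwidths larger than $s$ is measured by

$$L_n(M,s)=\sup_{\sigma\ge s}\frac{\log\{m_\sigma(X^{\rm out})/m_s(X^{\rm out})\}}{n\{1+\log(\sigma/s)\}}.$$

Our first theorem says that this preference is the only possible cause of inconsistency. Call a family of kernels *regular* if it is tight, $k(0)$ is bounded above over the family, and $k(2)$ is bounded away from zero. A single kernel forms a regular family.

**Theorem 2.1.** *For every density $p_0$ and $\eta>0$ there are positive constants $s_0,c,M_1$ with the following property. For each $M\ge M_1$, almost surely, for all large $n$,*

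$$L_n(M,s_0)\le c\quad\Longrightarrow\quad \Pi\big(d_V(p,p_0)>\eta\mid X\big)\le e^{-cn}. \tag{2.2}$$

*The constants, and the random index from which (2.2) holds, can be chosen common to all kernels of a regular family.*

Call $k$ *doubling* if

$$\sup_{x}\frac{k(x)}{k(2x)}<\infty. \tag{2.3}$$

Every kernel with regularly varying tails is doubling. No kernel that decays faster than all powers is doubling.

We say that the posterior *collapses* at $p_0$ if, for every $\epsilon>0$,

$$\limsup_{n\to\infty}\Pi\big(\|p\|_\infty\le\epsilon\mid X\big)=1\quad\text{almost surely.}$$

Such flat densities are far from $p_0$ even in the weak topology. Indeed, choosing $K$ with $P_0[-K,K]\ge3/4$ gives

$$\|p\|_\infty<\frac1{8K+8}\quad\Longrightarrow\quad d_P(p,p_0)\ge\frac12. \tag{2.4}$$

The following is the main result.

**Theorem 2.2.** *Let $\Pi$ be the prior (1.1), satisfying (2.1).*

*(i) If $k$ is doubling, then for every density $p_0$ and every $\eta>0$ there is $c>0$ such that, almost surely, $\Pi(d_V(p,p_0)>\eta\mid X)\le e^{-cn}$ for all large $n$.*

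*(ii) If $k$ is not doubling, then the posterior collapses and is not weakly consistent at every $p_0$ in a residual subset of $\mathscr L$. The same holds on a residual subset of $\mathscr S$.*

Part (i) cannot be reached through (1.2). By convexity, (1.2) implies $\mathrm{KL}(p_0,\bar p)<\infty$, where $\bar p$ is the prior mean density. Each set $\{p_0:\mathrm{KL}(p_0,\bar p)\le j\}$ is closed and has empty interior in $\mathscr L$. So for any prior, (1.2) fails on a residual set.

The failure in part (ii) differs from the counterexample of [4], where the posterior favours rapidly oscillating densities. Here it favours flat ones. However heavy the tails of $G$, there are locations at which two observations are better explained by one wide component than by narrow ones. The gain can exceed the loss on all the other observations together.

A heavy-tailed base measure is nevertheless useful, as another consequence of Theorem 2.1 shows.

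**Corollary 2.1.** *Let $k$ be any kernel and $I_j=[j,j+1)$. If $\sum_{j\in\mathbb Z}P_0(I_j)\log\{1/G(I_j)\}<\infty$, then the posterior is almost surely strongly consistent at $p_0$.*

For a Cauchy $G$ the condition is $\int\log(1+|x|)\,dP_0<\infty$.

## 3. Illustrations

### 3.1. Mixture of normal distributions

The normal kernel is not doubling. For the customary normal base measure we can say exactly where consistency stops.

**Theorem 3.1.** *Let $k=\phi$ and $G=N(\mu,\tau^2)$, and consider the condition*

$$t^2P_0(|x|>t)\to0\quad\text{as }t\to\infty. \tag{3.1}$$

*(i) If (3.1) holds, the posterior is strongly consistent at $p_0$.*

*Suppose further that $\int p_0\log^+p_0<\infty$, as is the case when $p_0$ is bounded.*

*(ii) If (3.1) fails, the posterior is not weakly consistent at $p_0$.*

*(iii) If $\int x^2dP_0=\infty$, the posterior collapses at $p_0$.*

Condition (3.1) is equivalent to $\max_{i\le n}|X_i|/\sqrt n\to0$ in probability. It fails for the Cauchy density and for every $t$ density with at most two degrees of freedom. For this prior, therefore, the difficulty with heavy tails noted in [6] is intrinsic.

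The theorem also separates the two modes of convergence. Take
$$p_0(x)\propto \frac{1}{(e+|x|)^{3}\log(e+|x|)},$$
which satisfies (3.1) and has infinite variance. The posterior is strongly consistent in probability, yet along almost every data sequence it returns infinitely often to nearly flat densities.

### 3.2. Mixture of Student's $t$ distributions

Let $h_\nu$ be the $t$ density with $\nu>0$ degrees of freedom. Since $h_\nu(x)\le2^{\nu+1}h_\nu(2x)$, Theorem 2.2 gives consistency at every density, for every fixed $\nu$. This holds even with a normal base measure.

In practice $\nu$ is often given a prior, and this can destroy the property.

**Theorem 3.2.** *In (1.1) let $k=h_\nu$, where $\nu$ is independent of $(F,\sigma)$ and has prior $\lambda$ on $(0,\infty)$.*

*(i) If $\lambda[\nu_0,\infty)=1$ for some $\nu_0>0$, the posterior is almost surely strongly consistent at every density.*

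*(ii) Otherwise, the conclusion of Theorem 2.2(ii) holds.*

Thus it is harmless to let the kernel approach the normal, although the normal kernel itself fails. A gamma prior on $\nu$ loses universal consistency, and truncating it from below restores it.

## 4. Discussion

Theorem 2.1 reduces consistency to a question about the observations outside a fixed compact set. With a doubling kernel, each such observation has a bounded effect on the Bayes factor between two given bandwidths. With any other kernel, two of them have an unbounded effect. The proof of the latter fact, Lemma 5.4, uses no property of $G$.

Some questions remain. For the normal kernel with a non-normal base measure, Corollary 2.1 is only a sufficient condition, and we have not identified the exact set of densities at which consistency holds. We do not know what replaces Theorem 3.1(ii) when $\int p_0\log^+p_0=\infty$. Multivariate mixtures, and base measures that depend on $\sigma$ or on hyperparameters, are not covered.

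## 5. Proofs

Fix $\gamma\in(1/r,1)$ and put $\sigma_n=n^{-\gamma}$. The Pólya urn representation gives, see [14],

$$m_\sigma(x)=\frac1{a^{[n]}}\sum_{\mathcal P}\prod_{B\in\mathcal P}\Big\{a\,(|B|-1)!\int\prod_{i\in B}k_\sigma(x_i-z)\,dG(z)\Big\}, \tag{5.1}$$

where the sum is over the partitions of $\{1,\ldots,n\}$. Since $\sigma k_\sigma(x)$ is nondecreasing in $\sigma$, so is $\sigma^nm_\sigma(x)$. Hence

$$m(x)\ge\pi[s,bs]\;b^{-n}\,m_s(x)\qquad(s>0,\ b>1). \tag{5.2}$$

### 5.1. Proof of Theorem 2.1

**Lemma 5.1.** *The following hold for every kernel.*

*(i) For $x\in\mathbb R^{n-l}$ and $y\in\mathbb R^l$,*
$$m_s(x,y)\ge \frac{a^{[n-l]}a^{[l]}}{a^{[n]}}\,m_s(x)\,m_s(y).$$

*(ii) Let $J_1,\ldots,J_N$ be disjoint intervals, $\alpha_j=1\wedge aG(J_j)$, and $w_j\ge0$ with $\sum_jw_j\le1$. For $n\ge1$ and $x\in\mathbb R^n$,*
$$m_s(x)\ge\frac{n!}{a^{[n]}}\,\big(n^{-N}\vee2^{-n}\big)\prod_{j=1}^N\alpha_j\;\prod_{i=1}^n\Big\{\sum_{j=1}^Nw_j\inf_{z\in J_j}k_s(x_i-z)\Big\}.$$

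*(iii) There is $n_0$, depending only on $\pi$, $r$ and $\gamma$, such that $\Pi(\sigma<\sigma_n\mid x)\le e^{-n}$ for all $n\ge n_0$ and $x\in\mathbb R^n$.*

*Proof.* For (i), keep in (5.1) only the partitions in which no block meets both $x$ and $y$.

For (ii), use $p_{F,s}(x_i)\ge\sum_jF(J_j)\inf_{z\in J_j}k_s(x_i-z)$ and expand the product over $i$. A term in which $j$ occurs $n_j$ times has coefficient

$$E_F\prod_jF(J_j)^{n_j}=\frac{\prod_j(aG(J_j))^{[n_j]}}{a^{[n]}}\ge\frac1{a^{[n]}}\prod_j\frac{\alpha_j\,n_j!}{n_j\vee1}.$$

We have $\prod_j(n_j\vee1)\le n^N\wedge2^n$. Also $\prod_jn_j!\ge n!\prod_jw_j^{n_j}$, because a multinomial probability is at most one. Summing the terms gives (ii).

For (iii), note that $m_\sigma\le\sigma^{-n}m_1$ for $\sigma\le1$. By (5.2), the posterior probability is at most $2^n\int_{(0,\sigma_n)}\sigma^{-n}d\pi/\pi[1,2]$. The function $y\mapsto n\log y-y^r$ decreases on $[n^\gamma,\infty)$. By (2.1), the last integral is therefore at most a constant times $\exp(\gamma n\log n-n^{\gamma r})$, and $\gamma r>1$. □

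Write $V(f)$ for the total variation of a function $f$ on $\mathbb R$.

**Lemma 5.2.** *For constants $C,D$, let $\mathcal F_n$ be the class of functions with $0\le f\le D$ and $V(f)\le Cn^\gamma$. Then $\sup_{f\in\mathcal F_n}(\mathbb P_nf-P_0f)\to0$ almost surely.*

*Proof.* Partition $\mathbb R$ into $N=\lceil n^{(1+\gamma)/2}\rceil$ intervals $A_j$ of $P_0$-probability $1/N$, and put $\Delta_n=\sum_j|\mathbb P_n(A_j)-1/N|$. Then

$$\mathbb P_nf\le D\Delta_n+\frac1N\sum_j\sup_{A_j}f\le D\Delta_n+P_0f+\frac{V(f)}N.$$

Hoeffding's inequality, applied to the $2^N$ unions of intervals, gives $\Pr(\Delta_n>2\epsilon)\le2^Ne^{-2n\epsilon^2}$. This is summable in $n$, so $\Delta_n\to0$ almost surely. □

The next lemma is the main step. It is essential that $s_0$ and $c'$ do not depend on $M$.

**Lemma 5.3.** *Fix $p_0$, $\eta\in(0,2)$ and a regular family of kernels. There are positive $s_0,c',M_0$ such that the following holds for each $M\ge M_0$, almost surely, for all large $n$. For every kernel of the family and all $F$ and $\sigma\ge\sigma_n$ with $d_V(p_{F,\sigma},p_0)>\eta$,*

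$$\prod_{i:|X_i|\le M}p_{F,\sigma}(X_i)\le e^{-c'n\{1+\log(\sigma/s)\}}\,m_s(X^{\rm in}),\qquad\text{where } s=\sigma\wedge s_0.$$

*Proof.* We first choose the constants. Let $A=\sup k(0)$ and $c_0=\{\inf k(2)\}^2/A\le1$, the extrema being taken over the family. Put $c_1=\eta^2/256$ and choose $t\in(0,1/4)$ with

$$(1-3t)^{-1/2}\big(1-8c_1+\sqrt t\big)\le1-4c_1. \tag{5.3}$$

Let $D=(tc_0)^{-1/2}\ge1$ and $\epsilon=(\eta/2)\wedge\{c_1/(2D)\}$. Take a positive, continuously differentiable density $q$ with $d_V(q,p_0)\le\epsilon$, and $M_0$ with $P_0(|x|>M_0)\le\epsilon$. By regularity there are $\delta\in(0,1]$ and $R\ge1$ such that

$$\kappa(u)=k(|u|+\delta)\,1_{\{|u|\le R\}}$$

has integral at least $1-t$ for every $k$ in the family. Finally, choose $s_0\le1/R$ so that $q(y)\ge(1-t)q(x)$ whenever $|x|\le M_0$ and $|y-x|\le Rs_0$.

Now let $M\ge M_0$, and let $p=p_{F,\sigma}$ and $s$ be as in the statement. All the estimates below are uniform in $k$, $F$ and $\sigma$.

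*Step 1: a lower bound for $m_s(X^{\rm in})$.* Write $\kappa_s=\kappa(\cdot/s)/s$. If $x\ge0$ and $0\le y\le s$, then $|x-y|\le x\vee\sigma$, so $k_\sigma(x-y)\ge k_\sigma(x)k(1)/k(0)$. Since $\int_0^s\kappa_s\ge k(2)$, symmetry gives $\kappa_s*k_\sigma\ge c_0k_\sigma$ on $\mathbb R$. Thus $\kappa_s*p\ge c_0p$. Also $\kappa_s*q\ge(1-t)^2q$ on $[-M_0,M_0]$. Therefore

$$\kappa_s*\{(1-t)q+tp\}\ \ge\ \ell:=(1-3t)\,q\,1_{[-M_0,M_0]}+D^{-2}p.$$

Cover $[-M-1,M+1]$ by a minimal number $N$ of consecutive disjoint intervals $J_j$ of length $\delta s$, and set $w_j=\int_{J_j}\{(1-t)q+tp\}$. For $z,z'\in J_j$ we have $k_s(x-z')\ge\kappa_s(x-z)$. As $\kappa_s$ vanishes outside $[-1,1]$, it follows that

$$\sum_jw_j\inf_{z\in J_j}k_s(x-z)\ge\ell(x)\qquad\text{for }|x|\le M.$$

For large $n$ we have $s\ge\sigma_n$. Hence $N=O(n^\gamma)$, and by (2.1) each $\alpha_j$ is at least a constant times $n^{-\gamma}$. Lemma 5.1(ii) gives

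$$m_s(X^{\rm in})\ge e^{-O(n^\gamma\log n)}\prod_{i:|X_i|\le M}\ell(X_i). \tag{5.4}$$

It remains to bound $T=\sum_{i:|X_i|\le M}\log(\ell/p)(X_i)$ from below.

*Step 2: a gain of order $n$.* Define

$$f=D\wedge\Big(\frac{p/q+t}{1-3t}\Big)^{1/2}\ \text{ on }[-M_0,M_0],\qquad f=D\ \text{ elsewhere.}$$

Then $\sqrt{p/\ell}\le f$. We have $\|p\|_\infty\le A/\sigma$ and $V(p)\le2A/\sigma$. Since $1/q$ is Lipschitz on $[-M_0,M_0]$ and $y\mapsto\sqrt{y+t}$ is Lipschitz on $[0,\infty)$, this gives $V(f)=O(n^\gamma)$.

Since $d_V(p,q)\ge\eta/2$, we have $\int\sqrt{pq}\le1-d_V^2(p,q)/8\le1-8c_1$. By (5.3),

$$P_0f\le2D\epsilon+\int_{-M_0}^{M_0}fq\le c_1+(1-3t)^{-1/2}\Big(\int\sqrt{pq}+\sqrt t\Big)\le1-3c_1.$$

Lemma 5.2 now gives $\mathbb P_nf\le1-2c_1$ for all large $n$. Using $\log y\ge2(1-y^{-1/2})$, and $f\ge1$ outside $[-M,M]$, we obtain

$$T\ge2\sum_{i:|X_i|\le M}\{1-f(X_i)\}\ge2n(1-\mathbb P_nf)\ge4c_1n. \tag{5.5}$$

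*Step 3: large bandwidths.* We have $\ell/p\ge D^{-2}$ everywhere. Together with $p\le A/\sigma$, this shows that $\ell/p\ge b\sigma/s$ on $[-M_0,M_0]$, for a constant $b>0$ not depending on $M$. For large $n$ at least half of the observations lie in $[-M_0,M_0]$. Thus

$$T\ge\frac n2\log(\sigma/s)-Cn, \tag{5.6}$$

where $C>0$ does not depend on $M$. Average (5.6) and (5.5) with weights $\omega=c_1/(4c_1+C)$ and $1-\omega$. This gives $T\ge3c_1n+(\omega/2)n\log(\sigma/s)$. By (5.4), the lemma holds with $c'=(2c_1)\wedge(\omega/2)$. □

*Proof of Theorem 2.1.* We may assume $\eta<2$. Take $s_0,c',M_0$ from Lemma 5.3 and let $c=(c'/5)\wedge(1/2)$. Let $H$ be the binary entropy function, and choose $M_1\ge M_0$ so that $H(P_0(|x|>M))<c$ for all $M\ge M_1$.

Fix such an $M$ and let $l$ be the size of $X^{\rm out}$. Almost surely, for large $n$,

$$\frac{a^{[n]}}{a^{[n-l]}a^{[l]}}=\binom nl e^{O(\log n)}\le e^{nH(l/n)+O(\log n)}\le e^{cn}.$$

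Suppose that $L_n(M,s_0)\le c$, and let $\sigma\ge\sigma_n$ and $s=\sigma\wedge s_0$. By Lemma 5.3, the definition of $L_n$ and Lemma 5.1(i),

$$\begin{aligned}E_F\Big[1_{\{d_V(p_{F,\sigma},p_0)>\eta\}}\prod_{i=1}^np_{F,\sigma}(X_i)\Big]&\le e^{-5cn\{1+\log(\sigma/s)\}}m_s(X^{\rm in})\,m_\sigma(X^{\rm out})\\&\le e^{-4cn}m_s(X^{\rm in})\,m_s(X^{\rm out})\le e^{-3cn}m_s(X).\end{aligned}$$

By (5.2),
$$\int m_{\sigma\wedge s_0}(X)\,d\pi(\sigma)\le m(X)+m_{s_0}(X)\le\Big(1+\frac{e^{cn}}{\pi[s_0,e^cs_0]}\Big)m(X).$$
Combining these bounds with Lemma 5.1(iii),

$$\Pi\big(d_V(p,p_0)>\eta\mid X\big)\le e^{-n}+e^{-3cn}+\frac{e^{-2cn}}{\pi[s_0,e^cs_0]}\le e^{-cn}$$

for large $n$. Every step is uniform over a regular family. □

### 5.2. Proof of Theorem 2.2

The next two lemmas are stated so as to cover Theorem 3.2 also. Let $\Pi$ be the law of $k^\theta*F$, where $F\sim\mathrm{DP}(a,G)$ and $k^\theta$ is a kernel indexed by an independent random parameter $\theta$. Assume that $k^\theta(0)$ has finite prior moments of all orders.

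Call $x\in\mathbb R^n$ a *$(u,v,K)$-sample* if $|x_1-u|\le1$, $|x_2-v|\le1$ and $|x_i|\le K$ for $i\ge3$.

**Lemma 5.4.** *Let $f_1,f_2$ be kernels such that $f_2(12y)/f_1(y)$ is bounded away from zero and unbounded above. Suppose that $k^\theta\le C(\theta)f_1$ on a set $\Theta_1$, where $C(\theta)$ has finite prior moments of all orders. Suppose also that $k^\theta\ge bf_2$ on a set of positive prior probability, for some $b>0$. Then for all $n\ge2$, $K>0$ and $\epsilon>0$ there are $u,v$ such that $\Pi(\Theta_1\mid x)<\epsilon$ for every $(u,v,K)$-sample $x$.*

*Proof.* For a bounded positive function $f$, put

$$\begin{aligned}\Lambda_f(u,v)&=E_F\{(f*F)(u)\,(f*F)(v)\}\\&=\frac1{a+1}\int f(u-z)f(v-z)\,dG(z)+\frac a{a+1}(f*G)(u)\,(f*G)(v).\end{aligned}$$

The constants in this proof may depend on $n$ and $K$, but not on $u$, $v$ or $x$.

The numerator of $\Pi(\Theta_1\mid x)$ is at most a constant times $\Lambda_{f_1}(x_1,x_2)$, because $f_1$ is bounded. The denominator is at least a positive constant times $\Lambda_{f_2}(x_1,x_2)$. This follows from Lemma 5.1(i) for the kernel $f_2$, since the marginal density of $(x_3,\ldots,x_n)$ is bounded below on $[-K,K]^{n-2}$.

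Let $g_1(y)=f_1(y/2)$ and $g_2(y)=f_2(2y)$. If $|y|\ge2$ and $|y'-y|\le1$, then $|y|/2\le|y'|\le2|y|$. Hence $f_1(y')\le Cg_1(y)$ and $g_2(y)\le Cf_2(y')$ for all $y,y'$ with $|y'-y|\le1$. It follows that

$$\Pi(\Theta_1\mid x)\le C'\,\Lambda_{g_1}(u,v)/\Lambda_{g_2}(u,v) \tag{5.7}$$

for every $(u,v,K)$-sample. By assumption, $g_2(y)\ge g_2(3y)\ge b'g_1(y)$ for some $b'>0$, and $g_1(y)/g_2(3y)\to0$ along a sequence $y\to\infty$.

Take $y$ large and put $\rho=g_1(y)$. The function $g_1*G$ is continuous and positive and vanishes at infinity. So there is a largest $u$ with $(g_1*G)(u)=2\rho$. Let $v=u+2y$, so that $(g_1*G)(v)\le2\rho$. Every $z$ is at distance at least $y$ from $u$ or from $v$, whence

$$g_1(u-z)\,g_1(v-z)\le\rho\{g_1(u-z)+g_1(v-z)\}.$$

Therefore $\Lambda_{g_1}(u,v)\le4\rho^2$.

On the other hand, $\int_{|z-u|<y}g_1(u-z)\,dG(z)\ge2\rho-\rho=\rho$, and $|v-z|\le3y$ on this range of $z$. Therefore $\Lambda_{g_2}(u,v)\ge b'\rho\,g_2(3y)/(a+1)$. The right side of (5.7) is thus at most a constant times $g_1(y)/g_2(3y)$, which can be made arbitrarily small. □

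**Lemma 5.5.** *Suppose that for every $\epsilon>0$, all large $n$ and every $K$, there are $u,v$ such that $\Pi(\|p\|_\infty>\epsilon\mid x)<\epsilon$ for every $(u,v,K)$-sample $x\in\mathbb R^n$. Then the conclusion of Theorem 2.2(ii) holds.*

*Proof.* Let $\mathscr X$ be $\mathscr L$ or $\mathscr S$. Define

$$E_{n,j}=\big\{x\in\mathbb R^n:\Pi(\|p\|_\infty>1/j\mid x)<1/j\big\},\qquad W_j=\bigcup_{n\ge j}\big\{q\in\mathscr X:Q^n(E_{n,j})>1/8\big\}.$$

Each $W_j$ is open, since $|P^n(E)-Q^n(E)|\le n\,d_V(p,q)$ for every Borel set $E$.

We show that $W_j$ is dense. Compactly supported densities are dense in $\mathscr X$, by smooth truncation and renormalization. Let $q\in\mathscr X$ be supported in $[-K,K]$, and fix a smooth density $\psi$ supported in $[-1,1]$. For large $n$, take $u_n,v_n$ from the hypothesis with $\epsilon=1/j$, and put

$$q_n=(1-2/n)\,q+n^{-1}\psi(\cdot-u_n)+n^{-1}\psi(\cdot-v_n).$$

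Then $q_n\to q$ in $\mathscr X$. The set $E_{n,j}$ is invariant under permutations. Hence a sample from $q_n$ lies in it whenever exactly one observation comes from each of the last two components. This event has probability $(1-1/n)(1-2/n)^{n-2}\to e^{-2}>1/8$. Thus $q_n\in W_j$ for large $n$.

The set $\bigcap_jW_j$ is therefore residual. For $p_0$ in it, there are $n_j\ge j$ with $P_0^{n_j}(E_{n_j,j})>1/8$. By (2.4), the posterior is not weakly consistent. Moreover, with probability at least $1/8$, infinitely many of these events occur, and then $\limsup_n\Pi(\|p\|_\infty\le\epsilon\mid X)=1$ for every $\epsilon>0$. This last event is invariant under finite permutations of the data. By the Hewitt–Savage zero–one law it has probability one. □

*Proof of Theorem 2.2.* (i) Choose $\beta>0$ with $k(x)\le2^\beta k(2x)$ for all $x$. Iteration and monotonicity give $k_\sigma\le(2\sigma/s)^\beta k_s$ for $\sigma\ge s$. If $X^{\rm out}$ has size $l$, then $m_\sigma(X^{\rm out})\le(2\sigma/s)^{\beta l}m_s(X^{\rm out})$. Hence

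$$L_n(M,s)\le\beta\,\mathbb P_n(|x|>M). \tag{5.8}$$

Apply Theorem 2.1 with $M\ge M_1$ so large that $\beta P_0(|x|>M)<c$.

(ii) Given $\epsilon>0$, let $S=k(0)/\epsilon$, so that $\|p_{F,\sigma}\|_\infty>\epsilon$ implies $\sigma\le S$. In Lemma 5.4 take $\theta=\sigma$, $\Theta_1=(0,S]$, $f_1=k_S$ and $f_2=k_{24S}$. The ratio

$$\frac{f_2(12y)}{f_1(y)}=\frac{k(y/(2S))}{24\,k(y/S)}$$

is at least $1/24$, and it is unbounded because (2.3) fails. Also $k_\sigma\le(S/\sigma)f_1$ on $\Theta_1$, and $k_\sigma\ge f_2/2$ for $\sigma\in[24S,48S]$. By (2.1), $S/\sigma$ has finite moments of all orders. Lemmas 5.4 and 5.5 complete the proof. □

### 5.3. Proof of Corollary 2.1

Let $l$ be the size of $X^{\rm out}$. Since $m_\sigma(X^{\rm out})\le(k(0)/s)^l$ for $\sigma\ge s$,

$$nL_n(M,s)\le l\log(k(0)/s)-\log m_s(X^{\rm out}). \tag{5.9}$$

Apply Lemma 5.1(ii) to $X^{\rm out}$, with the intervals $I_j$ that it occupies and $w_j=G(I_j)$. Note that $l!/a^{[l]}\ge(a\vee1)^{-l}$ and $\alpha_j\ge(a\wedge1)G(I_j)$. Writing $I(x)$ for the interval containing $x$, we obtain

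$$L_n(M,s)\le\frac1n\sum_{i:|X_i|>M}\big\{C-2\log G(I(X_i))\big\},$$

where $C$ depends only on $k$, $s$ and $a$. By the strong law, the right side has an almost sure limit, which tends to zero as $M\to\infty$. The result follows from Theorem 2.1. □

### 5.4. Proof of Theorem 3.1

By translation we may take $\mu=0$. Put $\bar P(t)=P_0(|x|>t)$ and

$$Y_n=\max_{i\le n}|X_i|,\qquad Z_n=n+\sum_{i\le n}\log(1+X_i^2).$$

Call the sample *isolated* if all observations but one satisfy $|X_i|\le Y_n/2$.

**Lemma 5.6.** *Suppose that $\int p_0\log^+p_0<\infty$, and let $S>0$. There are $c,C>0$ such that, almost surely, for all large $n$ at which the sample is isolated,*
$$\Pi(\sigma\le S\mid X)\le\exp(CZ_n-cY_n^2).$$

*Proof.* For $\sigma\le S$, $x\in I_j$ and any $z$,

$$\int_{I_j}\phi_\sigma(y-z)\,dy\le C_1\phi_{2S}(x-z).$$

Indeed, the left side is at most one, and it is at most $\exp\{-(x-z)^2/(8S^2)\}$ when $|x-z|\ge2$.

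Let $\bar m=\int_{(0,S]}m_\sigma\,d\pi$, and let $\mathcal C(x)=\prod_iI(x_i)$ be the unit cube containing $x\in\mathbb R^n$. The last display gives $\int_{\mathcal C(x)}\bar m\le C_1^n\,m_{2S}(x)$. If $W$ is the $n$-fold product of the standard Cauchy law, then

$$\rho_n(x)=\bar m(x)\,W(\mathcal C(x))\Big/\int_{\mathcal C(x)}\bar m$$

is a probability density on $\mathbb R^n$. By Markov's inequality, the Borel–Cantelli lemma and the strong law, almost surely
$$\rho_n(X)\le e^n\prod_ip_0(X_i)\le e^{C_2n}$$
for large $n$. Since $W(\mathcal C(X))\ge e^{-C_3Z_n}$, we conclude that

$$\bar m(X)\le e^{C_4Z_n}\,m_{2S}(X). \tag{5.10}$$

Next consider a block $B$ in (5.1), with size $l$, mean $\bar x$ and $R=\sum_{i\in B}(X_i-\bar x)^2$. Then

$$\sigma^l\int\prod_{i\in B}\phi_\sigma(X_i-z)\,dG(z)=\phi(0)^l\Big(1+\frac{l\tau^2}{\sigma^2}\Big)^{-1/2}\exp\Big(-\frac R{2\sigma^2}\Big)\exp\Big(-\frac{l\bar x^2}{2(\sigma^2+l\tau^2)}\Big).$$

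Every factor is nondecreasing in $\sigma$. In an isolated sample, the block containing the extreme observation either is a singleton with $\bar x^2=Y_n^2$, or has $R\ge Y_n^2/8$. In both cases, raising $\sigma$ from $2S$ to $4S$ multiplies the display by at least $e^{cY_n^2}$, where $c>0$ depends only on $S$ and $\tau$. By (5.1) and (5.2),

$$m_{2S}(X)\le2^ne^{-cY_n^2}\,m_{4S}(X)\le4^ne^{-cY_n^2}\,m(X)/\pi[4S,8S].$$

Since $\Pi(\sigma\le S\mid X)=\bar m(X)/m(X)$, the lemma follows from (5.10). □

*Proof of Theorem 3.1.* (i) Given $\eta$, take $s_0,c,M_1$ from Theorem 2.1, and let $M\ge M_1\vee1$ and $\delta>0$. Let $T$ be the power of two in $[\delta\sqrt n,2\delta\sqrt n)$. By (3.1), $Y_n<T$ with probability tending to one, and we work on this event.

For each $j$ with $1\le2^j<T$, cut each of the two sets $\pm[2^j,2^{j+1})$ into intervals of length $1\vee(4^j/T)$. Each set yields at most $T2^{-j}$ intervals. Each such interval $J$ has length at least one, so $-\log(1\wedge aG(J))\le C4^j$. The sum of these quantities over all the intervals is at most $2CT^2$.

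Give $J$ its standard Cauchy probability as weight. For $x\in J$, this weight is at least a constant times $(1+x^2)^{-1}$, and the squared length of $J$ is at most $1+x^4/T^2$. Lemma 5.1(ii) and (5.9) give

$$L_n(M,s_0)\le C'\Big[\frac{T^2}n+\frac1{nT^2}\sum_{i:|X_i|<T}X_i^4+\frac1n\sum_{i:|X_i|>M}\{1+\log(1+X_i^2)\}\Big],$$

where $C'$ depends only on $s_0$, $a$ and $\tau$.

The first term in the brackets is at most $4\delta^2$. The second has mean at most $4T^{-2}\int_0^Tt^3\bar P(t)\,dt$, which tends to zero by (3.1). The third has an almost sure limit that vanishes as $M\to\infty$. For small $\delta$ and large $M$ we therefore have $\Pr\{L_n(M,s_0)\le c\}\to1$, and Theorem 2.1 applies.

(ii) Fix $S$. Let $E_n$ be the event that the sample is isolated and $Y_n^2\ge AZ_n$, where $A=(C+1)/c$ with the constants of Lemma 5.6. Almost surely, for large $n$, $E_n$ implies $\Pi(\sigma\le S\mid X)\le e^{-n}$. As $S$ is arbitrary, (2.4) shows that it suffices to prove $\limsup_n\Pr(E_n)>0$.

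Put $\beta=1$ if $\limsup_{t\to\infty}t\bar P(t)>0$, and $\beta=2$ otherwise. Since (3.1) fails, $b_j=2^{j\beta}\bar P(2^j)$ has a positive upper limit. Hence, for some $\delta>0$, there are infinitely many $j$ with $b_j\ge\delta$ and $b_{j-1}\le2b_j$. To see this, take record values if $(b_j)$ is unbounded, and values near the upper limit otherwise. The corresponding $t=2^j$ satisfy

$$t^\beta\bar P(t)\ge\delta,\qquad\bar P(t/2)\le8\bar P(t).$$

For a constant $B\ge1$, let $n=\lfloor\min\{1/\bar P(t),\,t^\beta/B\}\rfloor$. The event that one observation exceeds $t$ in absolute value, and the others are at most $t/2$, has probability

$$n\bar P(t)\{1-\bar P(t/2)\}^{n-1}\ge\{1\wedge(\delta/B)\}\,e^{-8}-o(1).$$

On this event the sample is isolated and $Y_n^\beta\ge Bn$. If $\beta=1$, then $Z_n\le Y_n\{1+\log(1+Y_n^2)\}$, so $E_n$ occurs when $t$ is large. If $\beta=2$, then $P_0$ has a logarithmic moment. In that case $Z_n\le C''n$ for large $n$ almost surely, and we take $B\ge AC''$. In both cases $\limsup_n\Pr(E_n)>0$.

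(iii) By the Hewitt–Savage law, it suffices to show for each $S$ that $E_n$ occurs infinitely often with positive probability. If (3.1) fails, this follows from the proof of (ii).

Suppose that (3.1) holds. Then again $Z_n\le C''n$ for large $n$. With $B=AC''$, let

$$U_n=\big\{|X_n|>2\sqrt{Bn}\big\},\qquad V_n=\Big\{\max_{i<n}|X_i|\le\sqrt{Bn}\Big\}.$$

Almost surely, for large $n$, $U_n\cap V_n$ implies $E_n$. The events $U_n$ are independent, and $\sum_n\Pr(U_n)=\infty$ because the second moment is infinite. Also $V_n$ is independent of $U_n$, and $\Pr(V_n)\to1$ by (3.1). Given $N$, choose $N'$ with $1\le\sum_{n=N}^{N'}\Pr(U_n)\le2$. Then

$$\Pr\Big(\bigcup_{n=N}^{N'}U_n\cap V_n\Big)\ge1-e^{-1}-2\sup_{n\ge N}\Pr(V_n^c).$$

Letting $N\to\infty$ completes the proof. □

### 5.5. Proof of Theorem 3.2

The map $\nu\mapsto h_\nu(x)$ is continuous on $(0,\infty]$, with $h_\infty=\phi$. By Scheffé's lemma and compactness, $\{h_\nu:\nu\ge\nu_0\}$ is a regular family for every $\nu_0>0$. We also have $h_\nu(0)\le\phi(0)<1$, and $h_\nu(0)\to0$ as $\nu\to0$.

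For $\nu'\le\nu$, the derivative of $\log(h_\nu/h_{\nu'})$ with respect to $x^2$ is
$$\frac{(\nu-\nu')(1-x^2)}{2(\nu+x^2)(\nu'+x^2)}.$$
The ratio is therefore largest at $|x|=1$, that is,

$$h_\nu\le\frac{h_\nu(1)}{h_{\nu'}(1)}\,h_{\nu'}\qquad(\nu'\le\nu). \tag{5.11}$$

Write $h_{\nu,\sigma}=h_\nu(\cdot/\sigma)/\sigma$. Let $m^\nu$ and $\Pi_\nu(\cdot\mid X)$ be the marginal density and the posterior for fixed $\nu$.

(i) Apply Theorem 2.1 to the family $\{h_\nu:\nu\ge\nu_0\}$, with $\eta/2$ in place of $\eta$, and let $c$ be the resulting constant. For any finite $\nu_2$, inequality (5.8) holds with $\beta=\nu_2+1$ for all $\nu\le\nu_2$. Taking $M$ large, we find that almost surely, for large $n$,

$$\sup_{\nu_0\le\nu\le\nu_2}\Pi_\nu\big(d_V(p,p_0)>\eta/2\mid X\big)\le e^{-cn}. \tag{5.12}$$

Here $c$ does not depend on $\nu_2$. If $\lambda$ has bounded support, this proves (i).

Otherwise let $\epsilon=(c/3)\wedge(\eta/4)$. Since $h_\nu(1)\to\phi(1)$, (5.11) provides $\nu_1\ge\nu_0$ such that $h_\nu\le e^\epsilon h_{\nu'}$ whenever $\nu_1\le\nu'\le\nu$. Choose $\nu_2$ with $\lambda[\nu_1,\nu_2]>0$.

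For $\nu>\nu_2$ we have $h_{\nu,\sigma}*F\le e^\epsilon\,h_{\nu_2,\sigma}*F$, so these two densities are within $2\epsilon\le\eta/2$ in $d_V$. By (5.12), the prior integral of the likelihood over $\{\nu>\nu_2,\ d_V(p,p_0)>\eta\}$ is at most $e^{\epsilon n}e^{-cn}m^{\nu_2}(X)$. The full marginal density is at least $\lambda[\nu_1,\nu_2]\,e^{-\epsilon n}m^{\nu_2}(X)$. Hence

$$\Pi\big(d_V(p,p_0)>\eta\mid X\big)\le e^{-cn}+\frac{e^{-cn/3}}{\lambda[\nu_1,\nu_2]}\to0.$$

(ii) We verify the hypothesis of Lemma 5.5. Given $\epsilon>0$, let $S=1/\epsilon$, and let $n\ge n_0\vee2$ satisfy $e^{-n}<\epsilon/2$. Choose $\nu_1>0$ so that $h_\nu(0)\le\epsilon\sigma_n$ for $\nu<\nu_1$. Since $\lambda(0,\nu_1)>0$, there are $0<\nu_3<\nu_2<\nu_1$ with $\lambda[\nu_3,\nu_2]>0$.

If $\|p\|_\infty>\epsilon$, then either $\sigma<\sigma_n$ or $\theta=(\nu,\sigma)$ lies in $\Theta_1=[\nu_1,\infty)\times(0,S]$. The first event has posterior probability less than $\epsilon/2$, by Lemma 5.1(iii) applied conditionally on $\nu$.

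For the second event, take $f_1=h_{\nu_1,S}$ and $f_2=h_{\nu_2,S}$. The ratio $f_2(12y)/f_1(y)$ is positive and continuous, and tends to infinity with $|y|$. By (5.11), $h_{\nu,\sigma}\le C\sigma^{-1}f_1$ on $\Theta_1$, and $h_{\nu,\sigma}\ge bf_2$ on $[\nu_3,\nu_2]\times[S,2S]$, for positive constants $C$ and $b$. For every $K$, Lemma 5.4 thus gives $u,v$ such that $\Pi(\Theta_1\mid x)<\epsilon/2$ for every $(u,v,K)$-sample. Lemma 5.5 completes the proof. □

## References

[1] Andrade, J. A. A. and O'Hagan, A. (2006). Bayesian robustness modeling using regularly varying distributions. *Bayesian Analysis* **1** 169–188.

[2] Bariletto, N. and Walker, S. G. (2025). On a necessary condition for posterior inconsistency. *arXiv:2510.18126*.

[3] Bariletto, N. and Walker, S. G. (2026). Posterior consistency of infinite Gaussian mixtures with Kullback–Leibler support. *arXiv:2612.37389*.

[4] Barron, A., Schervish, M. J. and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. *The Annals of Statistics* **27** 536–561.

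[5] Broniatowski, M., Deheuvels, P. and Devroye, L. (1989). On the relationship between stability of extreme order statistics and convergence of the maximum likelihood kernel density estimate. *The Annals of Statistics* **17** 1070–1086.

[6] Chae, M. and Walker, S. G. (2017). A novel approach to Bayesian consistency. *Electronic Journal of Statistics* **11** 4723–4745.

[7] Devroye, L. (1983). The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *The Annals of Statistics* **11** 896–904.

[8] Freedman, D. A. (1965). On the asymptotic behavior of Bayes estimates in the discrete case II. *The Annals of Mathematical Statistics* **36** 454–456.

[9] Ghosal, S., Ghosh, J. K. and Ramamoorthi, R. V. (1999). Posterior consistency of Dirichlet mixtures in density estimation. *The Annals of Statistics* **27** 143–158.

[10] Ghosal, S. and van der Vaart, A. W. (2017). *Fundamentals of Nonparametric Bayesian Inference*. Cambridge University Press.

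[11] Hall, P. (1987). On Kullback–Leibler loss and density estimation. *The Annals of Statistics* **15** 1491–1519.

[12] Krichevsky, R. E. and Trofimov, V. K. (1981). The performance of universal encoding. *IEEE Transactions on Information Theory* **27** 199–207.

[13] Lijoi, A., Prünster, I. and Walker, S. G. (2005). On consistency of nonparametric normal mixtures for Bayesian density estimation. *Journal of the American Statistical Association* **100** 1292–1296.

[14] Lo, A. Y. (1984). On a class of Bayesian nonparametric estimates: I. Density estimates. *The Annals of Statistics* **12** 351–357.

[15] Pfanzagl, J. (1988). Consistency of maximum likelihood estimators for certain nonparametric families, in particular: mixtures. *Journal of Statistical Planning and Inference* **19** 137–158.

[16] Schuster, E. F. and Gregory, G. G. (1981). On the nonconsistency of maximum likelihood nonparametric density estimators. In *Computer Science and Statistics: Proceedings of the 13th Symposium on the Interface* 295–298. Springer.

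[17] Schwartz, L. (1965). On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete* **4** 10–26.

[18] Tokdar, S. T. (2006). Posterior consistency of Dirichlet location-scale mixture of normals in density estimation and regression. *Sankhyā* **68** 90–110.

[19] Wu, Y. and Ghosal, S. (2008). Kullback Leibler property of kernel mixture priors in Bayesian density estimation. *Electronic Journal of Statistics* **2** 298–331.
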